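# Width and Quantile Approximation by Elemental Fits in Least Median of Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points in general position in $R^d$, least median-of-squares (LMS) regression asks for the hyperstrip of least vertical width containing $k$ of them. The standard heuristic takes its slope from a hyperplane through $d$ data points, called an elemental fit, and then optimizes the intercept. We study the worst-case accuracy of such fits. The best elemental fit is within a factor $\lceil d/2\rceil$ of the optimal width, and this is sharp for every $d\ge2$. If no excess width is allowed, some elemental fit still covers more than $k/2$ points. The fraction $1/2$ is sharp as $d\to\infty$, and for $d=3$ the sharp fraction is $2/3$. For fixed $d$ and $k=\lceil qn\rceil$, a sample of $O((q\epsilon)^{-d})$ random fits achieves these bounds with constant probability, losing a further fraction $\epsilon$ of the points. For the width factor $\lceil d/2\rceil$, this number of fits is optimal.

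*Keywords:* Robust estimation, LMS regression, elemental subsets, quantile approximation, minimum area annulus.

## 1. Introduction

Given a set $P$ of $n$ points in $R^d$, $d\ge2$, a basic task of robust statistics is to fit a hyperplane to $k$ of the points while ignoring the rest. Write points as $(x,y)$, with *projection* $x\in R^{d-1}$ and *height* $y$. A *hyperstrip* of *width* $w$ is a region $f(x)\le y\le f(x)+w$, where $f$ is affine. Let $w_k$ be the least width of a hyperstrip containing at least $k$ points of $P$. For $k=\lceil n/2\rceil$, the center of such a hyperstrip is Rousseeuw's LMS estimator [14].

We assume that $d<k\le n$ and that $P$ is in *general position*. This means that no $d+1$ points lie on a hyperplane and no $d$ points lie on a vertical hyperplane. In particular, $w_k>0$.

The estimator is usually computed by the following Monte Carlo method [15], which we call the *elemental algorithm*. It is given a rank $h$ and a number of trials $T$.

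1. Draw $T$ independent, uniformly random $d$-element subsets of $P$.
2. For each subset, compute the hyperplane through it. By sorting the residuals, find the narrowest parallel hyperstrip that contains $h$ points.
3. Return the narrowest of these $T$ hyperstrips.

For fixed $d$ this takes $O(Tn\log n)$ time. Call a hyperstrip *elemental* if it is parallel to a hyperplane through $d$ points of $P$.

Mount, Netanyahu, Piatko, Silverman, and Wu [10] distinguish two ways to approximate the optimum. A *width approximation* contains $k$ points but may be wider than $w_k$. An *$\epsilon$-quantile approximation* has width at most $w_k$ but need only contain $(1-\epsilon)k$ points. They design a quantile approximation algorithm, motivated in part by the lack of guarantees for the elemental algorithm when the data do not lie close to a hyperplane. We ask how the elemental algorithm itself fares under their two criteria.

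**Problem definition:** *Given $\alpha\ge1$, how many points is the best elemental hyperstrip of width $\alpha w_k$ guaranteed to contain, and how many random trials are needed to find a comparable one?*

Our first result requires no statistical model and no bound on the conditioning of the data.

**Theorem 1.** *Let $P\subset R^d$ be in general position, and let $d<k\le n$.*

*(a) Some elemental hyperstrip of width $\lceil d/2\rceil w_k$ contains at least $k$ points.*

*(b) For every $\alpha\ge1$, some elemental hyperstrip of width $\alpha w_k$ contains more than $\left(1-\frac1{2\alpha}\right)k$ points.*

*(c) If $d=3$, some elemental hyperstrip of width $w_k$ contains at least $2k/3$ points.*

The next result gives matching examples, for any number of outliers.

**Theorem 2.** *In each case below there are arbitrarily large $k$ with the following property. For every $n\ge k$ there is an $n$-point set in general position in $R^d$ for which every elemental hyperstrip of width $\alpha w_k$ contains at most $ck+3d$ points.*

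*(a) $d\ge2$, $0<\alpha<\lceil d/2\rceil$, and $c=d/(d+1)$.*

*(b) $a\ge2$ is an integer, $d\ge2a-1$, $0<\alpha<a$, and $c=1-\frac1{2a}$.*

*(c) $d\ge3$, $\alpha=1$, and $c=\frac{\ell+1}{2\ell+1}$, where $\ell=\lfloor(d-1)/2\rfloor$.*

Thus the worst-case width ratio of the best elemental fit is exactly $\lceil d/2\rceil$. Its worst-case quantile error $\epsilon_d$ satisfies

$$\epsilon_2=0,\qquad \epsilon_3=\tfrac13,\qquad \lim_{d\to\infty}\epsilon_d=\sup_d\epsilon_d=\tfrac12 .$$

The trade-off in Theorem 1(b) is also sharp at the integers. For an integer $a\ge2$ and $d\ge2a-1$, the factor $a$ is the least that guarantees more than a fraction $1-\frac1{2a}$ of the $k$ points, up to the additive term in Theorem 2.

Finally, if the rank is lowered slightly, a number of trials independent of $n$ is enough.

**Theorem 3.** *Let $k=\lceil qn\rceil>d$, where $0<q\le1$, and let $0<\epsilon,\delta<1$.*

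*(a) Let $P$ be in general position. Fix one of the guarantees of Theorem 1, multiply its number of points by $1-\epsilon$, and round up to obtain $h$. If*

$$T\ \ge\ 2\left(\frac{23(d+1)}{q\epsilon}\right)^{d}\ln\frac1\delta ,$$

*then with probability at least $1-\delta$ the elemental algorithm with rank $h$ returns a hyperstrip within the width bound of that guarantee.*

*(b) Fix $d$, $q$, $\epsilon<1/(d+1)$, and $1\le\alpha<d$. For all large $n$ there is a set in general position on which one trial with rank $\lceil(1-\epsilon)k\rceil$ achieves width at most $\alpha w_k$ with probability at most $(1+o(1))\,d!\,(q\epsilon)^d$.*

For example, with $O(q^{-d})$ trials and rank $\lceil 0.49k\rceil$, the algorithm returns a hyperstrip no wider than $w_k$ with probability $0.99$, in any fixed dimension. Since $\lceil d/2\rceil<d$, part (b) shows that $\Theta((q\epsilon)^{-d})$ is the right number of trials for the width guarantee.

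Section 2 reviews earlier work. Section 3 presents a certificate from which all the upper bounds follow, and Section 4 applies it. Section 5 constructs the worst-case point sets. Section 6 proves two technical lemmas, and Section 7 lists open questions.

## 2. Background and previous results

### 2.1. Computing the LMS estimator

In the plane, an optimal strip is parallel to a line through two data points, as shown by Steele and Steiger [16]. This is the case $d=2$ of Theorem 1(a). In higher dimensions the optimum is determined by $d+1$ points [18] and need not be elemental. Erickson, Har-Peled, and Mount [5] give exact and approximate algorithms, together with nearly matching conditional lower bounds. Olson [13] gives a width approximation with factor 2, and Mount et al. [10] give quantile approximations in $O(n\log n)$ time for fixed $d$, $q$, and $\epsilon$. These algorithms are not restricted to elemental slopes.

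### 2.2. Accuracy of elemental fits

The usual analysis of the elemental algorithm, and of the related RANSAC method [6], computes the probability that a sample contains no outlier. It does not bound the quality of the resulting fit. Chin, Cai, and Neumann [1] also point to the absence of approximation guarantees.

Hawkins [8] studied the accuracy of elemental approximations, and Hawkins and Olive [9] showed that a fixed number of them gives an inconsistent estimator. Mount, Netanyahu, and Zuck [12] analyze the number of trials in the plane for particular distributions. For least trimmed squares, Mount et al. [11] bound the error of random elemental fits in terms of the numerical condition of the data. For ordinary least squares, Dereziński and Warmuth [3] show that a suitably sampled elemental fit is within a factor $d+1$ of the optimal loss in expectation.

For LMS, a folklore argument gives width at most $(d+1)w_k$: interpolate at the $d$ inliers whose projections span the largest simplex. We know of no earlier sharp width or quantile bound for elemental LMS fits with $d\ge3$.

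### 2.3. Techniques

Our certificate is a constructive form of Carathéodory's theorem. The inequality behind Theorem 1(a) is in the spirit of Steinhagen's theorem on width and inradius [17]. For odd $d$ it can also be deduced from Minkowski's bound on the position of the centroid of a convex body. The sampling argument is that of Clarkson [2] and of Gärtner and Welzl [7]. Our perturbation is modeled on simulation of simplicity [4].

## 3. Generic Approach to Elemental Hyperstrips

Let $S\subseteq P$ have at least $d+1$ points, and let $w(S)$ be the least width of a hyperstrip enclosing $S$. Each facet $F$ of the convex hull of $S$ contains exactly $d$ points of $S$ and is either a lower or an upper facet. Let $s_F(p)$ be the signed vertical distance from the hyperplane of $F$ to $p$, with the sign chosen so that $s_F\ge0$ on $S$. Every region $0\le s_F\le w$ is an elemental hyperstrip.

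The next lemma bounds a weighted sum of these distances. It is proved in Section 6.1.

**Lemma 1.** *To each such $S$ one can assign a certificate $C(S)$, consisting of the number $w(S)$ and at most $d+1$ facets with positive weights $\lambda_F$, so that the following hold.*

*(i) The weights of the lower facets sum to 1, and so do those of the upper facets.*

*(ii) Every $p\in S$ satisfies*

$$s_F(p)\ge0\ \text{ for all }F\text{ in }C(S),\qquad\text{and}\qquad\sum_F\lambda_Fs_F(p)\le w(S).\tag{1}$$

*(iii) If $|S|\ge d+2$ and $p\in S$ lies on no facet of $C(S)$, then $C(S\setminus\{p\})=C(S)$.*

**Lemma 2.** *Let $R$ be any nonempty finite set of points satisfying (1), and put $w=w(S)$. In each case below, some facet $F$ of $C(S)$ has the stated property.*

*(a) $s_F\le\lceil d/2\rceil w$ on all of $R$.*

*(b) Given $\alpha\ge1$, we have $s_F>\alpha w$ at fewer than $|R|/(2\alpha)$ points of $R$.*

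*(c) If $d=3$, we have $s_F>w$ at no more than $|R|/3$ points of $R$.*

**Proof.** (a) Either the lower or the upper facets number at most $\lfloor(d+1)/2\rfloor=\lceil d/2\rceil$. One of them has weight at least $1/\lceil d/2\rceil$, and (1) gives $\lambda_Fs_F\le w$ on $R$.

(b) Say that $F$ *loses* $p$ if $s_F(p)>\alpha w$. By (1), the facets that lose a given point have total weight less than $1/\alpha$. If $F$ loses $L_F$ points, then summing over $R$ gives $\sum_F\lambda_FL_F<|R|/\alpha$. The weights sum to 2, so some $L_F$ is less than $|R|/(2\alpha)$.

(c) Take $\alpha=1$. A facet of weight 1 loses nothing, so we may assume that there are two lower and two upper facets. Consider a facet of largest weight, together with the two facets on the opposite side. Any two of these three have total weight at least 1, so no point is lost by two of them. Hence one of them loses at most $|R|/3$ points. □

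## 4. Applications

Let $Q$ be a set of $k$ points of $P$ lying in a hyperstrip of width $w_k$.

### 4.1. The best elemental fit

Apply Lemma 2 with $R=S=Q$. This proves Theorem 1.

### 4.2. Random elemental fits

We prove Theorem 3(a). Call a $d$-subset *good* if a trial that draws it meets the required width bound. Let $G$ be the number of good subsets of $Q$, and set $b=d(d+1)$ and $N=\lceil2b/\epsilon\rceil$.

**Claim 1.** $G\ge\binom kd\Big/\left(2\binom Nd\right)$.

**Proof.** If $k\le N$, this follows from Theorem 1, which gives $G\ge1$. So suppose that $k>N$.

For an $N$-subset $S\subset Q$, call $p\in Q\setminus S$ a *violator* if it fails (1) for $C(S)$. In that case $C(S\cup\{p\})\ne C(S)$, so by Lemma 1(iii), $p$ lies on a facet of $C(S\cup\{p\})$. The facets of a certificate contain at most $b$ points of $P$. There are therefore at most $b\binom{k}{N+1}$ pairs $(S,p)$ with $p$ a violator. The average number of violators of $S$ is at most

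$$\frac{b(k-N)}{N+1}\le\frac{\epsilon k}2 .$$

At least half of the sets $S$ thus have at most $\epsilon k$ violators. For such a set, apply Lemma 2 to the remaining points of $Q$. Since $w(S)\le w_k$, some facet of $C(S)$ is a good subset. Counting incidences between good subsets and sets $S$ gives $G\binom{k-d}{N-d}\ge\frac12\binom kN$, which is equivalent to the claim. □

We have $\binom kd/\binom nd\ge q^d\,d!/d^d$ and $\binom Nd\le N^d/d!$. Also $d!\ge(d/e)^d$ and $N\le3b/\epsilon$. Hence one trial draws a good subset with probability at least

$$\frac12\left(\frac{qd}{e^2N}\right)^d\ \ge\ \frac12\left(\frac{q\epsilon}{23(d+1)}\right)^d .$$

For the stated $T$, all trials fail with probability at most $\delta$. This proves Theorem 3(a).

### 4.3. Minimum area annulus

Consider a planar set with no three points collinear and no four cocircular. The lifting $x\mapsto(x,\|x\|^2)$ takes it to a set in general position in $R^3$. An annulus with center $c$ and area $A$ lifts to a hyperstrip with slope $2c$ and width $A/\pi$. Conversely, such a hyperstrip gives an annulus or disk with center $c$ and area at most $A$. Elemental slopes correspond to circumcenters of triples of data points.

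Let $A_k$ be the least area of an annulus containing $k\ge4$ points, with disks allowed. By Theorem 1, some annulus centered at a circumcenter contains $k$ points and has area at most $2A_k$. Another such annulus contains at least $2k/3$ points and has area at most $A_k$. By Theorem 3, $O((q\epsilon)^{-3})$ random triples achieve either bound with constant probability, up to a factor $1-\epsilon$ in the number of points.

## 5. Worst-Case Point Sets

### 5.1. Removing degeneracies

Our examples are easiest to describe as degenerate sequences $B$, in which points may repeat. A $d$-tuple of members of $B$ is *independent* if its projections are affinely independent. We always assume that an independent tuple exists. A hyperstrip is *elemental for $B$* if it is parallel to the hyperplane through an independent tuple.

Perturbing $B$ creates new elemental slopes, which arise from its dependent tuples. The following lemma, proved in Section 6.2, shows that these can be made nearly useless.

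**Lemma 3.** *For any $B$ and $W>0$, there are arbitrarily small perturbations of $B$ into general position with the following property. Let $\tau$ be a $d$-tuple of indices. Let $I$ index the perturbed points in a hyperstrip of width $W$ parallel to the hyperplane through the perturbed tuple $\tau$. Then, in the original sequence $B$:*

*(i) if $\tau$ is independent, $I$ lies in a hyperstrip of width $W$ parallel to the hyperplane through $\tau$;*

*(ii) otherwise, $I\setminus\tau$ lies both on a vertical hyperplane and in an elemental hyperstrip of width $W$.*

**Lemma 4.** *Let $P_0$ be a set of at least $d$ points in general position, and let $W>0$. Any number of points can be added, keeping general position, so that the following holds. A hyperstrip of width at most $W$ with more than $d$ points contains no added point. Nor is it parallel to a hyperplane through $d$ points that include an added point.*

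**Proof.** Add the points one at a time. The hyperstrips of width at most $W$ containing $d$ of the current points have uniformly bounded coefficients. Choose a generic projection for the next point $z$, and place $z$ sufficiently high. Then $z$ lies in none of these hyperstrips. Moreover, every nonvertical hyperplane through $z$ and a current point is steeper than all of them.

For the first assertion, consider the last added point in the hyperstrip. For the second, consider the last added point in the $d$-tuple. □

**Lemma 5.** *Let $B$ be a sequence of $k_0$ points in a hyperstrip of width 1 in $R^{d_0}$. Suppose that every elemental hyperstrip of width $W$ contains at most $h$ of them. Let $d\ge d_0$, $k=k_0+d-d_0$, $n\ge k$, and $0<\alpha<W$. Then there is an $n$-point set in general position in $R^d$ for which every elemental hyperstrip of width $\alpha w_k$ contains at most $h+2d$ points.*

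**Proof.** To raise the dimension by one, give all points a new projection coordinate equal to 0. Add one point of the enclosing hyperstrip with that coordinate equal to 1. Every independent tuple now consists of the new point and an old independent tuple, so $h$ increases by at most 1.

After $d-d_0$ such steps, apply Lemma 3, which increases $h$ by at most $d$. Take the perturbation small enough that the $k$ points lie in a hyperstrip of width $W/\alpha$. Finally, add $n-k$ points by Lemma 4. The resulting set satisfies $\alpha w_k\le W$. □

### 5.2. Simplices

Let $j+j'=d+1$, with $j,j'\ge1$. In complementary subspaces of $R^{d-1}$, take simplices with $j$ and $j'$ vertices, both with centroid at the origin. Place the vertices of the first at height 0 and those of the second at height 1.

The projections have a unique affine dependency up to scale, and all its coefficients are nonzero. Any $d$ distinct vertices are therefore independent. For any affine function, the mean residual of the upper vertices exceeds that of the lower vertices by exactly 1. Consequently, the hyperplane through all but one vertex misses that vertex by $j$ if it is a lower vertex, and by $j'$ if it is an upper vertex.

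**Proof of Theorem 2(a) and (b).** Take $j=\lceil d/2\rceil$, so that $j'\ge j$, and repeat each vertex $m$ times. If $\alpha<W<j$, every elemental hyperstrip of width $W$ misses a vertex. It thus contains at most $dm$ of the $(d+1)m$ points, and Lemma 5 gives (a). For (b), carry out this construction in dimension $d_0=2a-1$ and apply Lemma 5 with target dimension $d$. □

**Proof of Theorem 3(b).** Take $j=d$, $j'=1$, and $\alpha<W<d$. Repeat each lower vertex $m=\lfloor\epsilon k\rfloor+1$ times, and the upper vertex $k-dm$ times. For large $n$ we have $k-dm\ge m\ge d$ and $(1-\epsilon)k>d$. Apply Lemma 3, with a perturbation small enough that $\alpha w_k\le W$, and then Lemma 4.

By Lemma 4, a successful trial uses no added point, and its hyperstrip contains none. There are two further ways to fail.

- If the tuple was originally independent and includes the upper vertex, the hyperstrip misses all copies of some vertex, by Lemma 3(i).
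- If the tuple was originally dependent, the hyperstrip contains at most $k-2m+d$ points, by Lemma 3(ii). This is because a vertical hyperplane contains at most $d-1$ vertices.

In both cases the hyperstrip contains at most $k-m<(1-\epsilon)k$ points. A successful trial must therefore draw one copy of each lower vertex. This has probability $m^d/\binom nd=(1+o(1))\,d!\,(q\epsilon)^d$. □

### 5.3. A chain of layers

We now prove Theorem 2(c). The example consists of layers, each after the first having two levels whose heights differ by slightly more than 1. A very small tilt brings all of them into a hyperstrip of width 1. An elemental tilt that unites the two levels of a layer is much larger, and it scatters the preceding layer.

Fix $\ell\ge1$ and $m\ge2$, and let $d_0=2\ell+1$. Define

$$\eta_0=1,\qquad M_i=8/\eta_i,\qquad\eta_{i+1}=\eta_i/(2M_i^{2m}).$$

Write projections as $(z,v)\in R^\ell\times R^\ell$. Let $e_1,\dots,e_\ell$ be the unit vectors, and put $e_0=e_{\ell+1}=0$. Layer $i$, for $0\le i\le\ell$, has $z=e_i$ and consists of

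- the *low* points $v=-M_i^te_{i+1}$, $y=0$, for $1\le t\le m$;
- if $i\ge1$, the *high* points $v=e_i-M_i^te_{i+1}$, $y=1+\eta_i$, for $m<t\le2m$.

There are $k_0=(2\ell+1)m$ points in all. An affine function has the form $b_i+u\cdot v$ on layer $i$, where $b_0,\dots,b_\ell$ and $u_1,\dots,u_\ell$ are free parameters. Put $u_{\ell+1}=0$. Apart from the common term $-b_i$, the residuals in layer $i$ are

$$M_i^tu_{i+1}\quad\text{(low)},\qquad\qquad1+\eta_i-u_i+M_i^tu_{i+1}\quad\text{(high)}.\tag{2}$$

Independent tuples exist: take two low points from each layer $i<\ell$ and one point from layer $\ell$.

**Claim 2.** *The points lie in a hyperstrip of width 1.*

**Proof.** Set all $b_i=0$, and set $u_i=\eta_i+M_i^{2m}u_{i+1}$ for $i=\ell,\dots,1$. By downward induction, $0<u_i\le2\eta_i$ and $M_{i-1}^{2m}u_i\le\eta_{i-1}$. In layer $i$, the low residuals then lie in $[0,\eta_i]$ and the high residuals in $[1-\eta_i,1]$. □

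**Claim 3.** *In an elemental fit, each $u_i$ satisfies $u_i\ge1$ or $u_i\le0$. If $u_{i+1}<0$, then $i\ge1$ and the tuple contains a low and a high point of layer $i$.*

**Proof.** An independent tuple meets every layer, since otherwise some $b_i$ would be undetermined. The projections of a level are collinear and those of a layer are coplanar. The tuple therefore has at most two points in any level and at most three in any layer.

Eliminating the $b_i$ leaves a nonsingular system of $\ell$ equations in $u_1,\dots,u_\ell$. Layer $i$ contributes at most one equation of each of the following two types:

$$(A_i)\quad u_{i+1}=0,\qquad\qquad(C_i)\quad u_i=1+\eta_i+\Delta_iu_{i+1}.$$

Equation $(A_i)$ comes from two points of one level and requires $i<\ell$. Equation $(C_i)$ comes from a low point $t$ and a high point $t'$ and requires $i\ge1$. Here $\Delta_i=M_i^{t'}-M_i^t>0$.

Since the determinant is nonzero, we can match the equations bijectively to variables occurring in them. Call $u_i$ *raised* if it is matched to $(C_i)$.

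If $u_i$ is raised, then $u_{i+1}$ is either zero or raised. By downward induction, every raised variable is at least 1.

If $u_i$ is not raised, it is matched to $(A_{i-1})$ or to $(C_{i-1})$. In the first case $u_i=0$. In the second case $u_{i-1}$ is not raised, so $u_{i-1}\le0$ by upward induction, and $(C_{i-1})$ gives $u_i<0$. □

**Claim 4.** *An elemental hyperstrip of width $W=1+\eta_\ell/2$ contains at most $(\ell+1)(m+1)$ points.*

**Proof.** Within a layer, the hyperstrip selects the values (2) that lie in some interval of length $W\le3/2$. We consider three cases for layer $i$.

*Case 1: $u_{i+1}\ge1$.* Residuals in the same level differ by at least $M_i^2-M_i>W$. At most two points of the layer are selected.

*Case 2: $u_{i+1}\le0$, and either $i=0$ or $u_i\le0$.* We show that at most $m+1$ points are selected. This is clear for $i=0$. For $i\ge1$, put $\gamma=1+\eta_i-u_i\ge1+\eta_i$ and $M=M_i$.

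If $u_{i+1}=0$, the two levels are at distance $\gamma>W$, so at most $m$ points are selected. Otherwise Claim 3 gives $u_{i+1}=-\gamma/\Delta_i$, where $(M-1)M^{t'-1}\le\Delta_i<M^{t'}$ and $t'>m$. The low residuals then lie in $[-\gamma/(M-1),0)$. A high point with index less than $t'$ has residual at least

$$\gamma\left(1-\frac1{M-1}\right)\ \ge\ (1+\eta_i)\left(1-\frac{\eta_i}7\right)\ >\ W .$$

A high point with index greater than $t'$ has residual at most $-\gamma(M-1)$, which is more than $W$ below every low residual. Thus, if a low point is selected, at most one high point is selected. If no low point is selected, at most $m$ points are.

*Case 3: $u_{i+1}\le0$, $i\ge1$, and $u_i\ge1$.* Layer $i$ contributes at most $2m$ points. But layer $i-1$ is in Case 1, so the two layers together contribute at most $2(m+1)$.

The pairs formed in Case 3 are disjoint, and every other layer contributes at most $m+1$ points. □

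Apply Lemma 5 with $\ell=\lfloor(d-1)/2\rfloor$ and $\alpha=1<W$. Since

$$(\ell+1)(m+1)+2d\ \le\ \frac{\ell+1}{2\ell+1}\,k+3d,$$

Theorem 2(c) follows.

## 6. Proofs of Lemmas 1 and 3

### 6.1. Proof of Lemma 1

We construct the certificate by a deterministic procedure, which begins with an optimal hyperstrip. Among all pairs $(w,f)$ such that $f(x)\le y\le f(x)+w$ on $S$, choose the lexicographically least, comparing $w$ first and then the coefficients of $f$.

This pair exists because the feasible pairs with bounded $w$ form a compact set. It is a vertex of a polyhedron in $R^{d+1}$, so at least $d+1$ constraints are tight. Let $Z^-$ and $Z^+$ be the points of $S$ on the lower and upper boundaries. They are disjoint because $w=w(S)>0$. Hence $|Z^-|+|Z^+|\ge d+1$, and by general position each of these sets has between 1 and $d$ points.

We need a subroutine that rotates a lower supporting hyperplane $y=\phi(x)$ onto a facet while retaining its contact points. For each $Z\subset P$ with $|Z|<d$, fix in advance a nonzero affine function $h_Z(x)$ vanishing on the projections of $Z$. By general position, $h_Z$ does not vanish on all of $S$.

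While the contact set $Z$ has fewer than $d$ points, add to $\phi$ the largest multiple of $h_Z$ that keeps the hyperplane on or below $S$. If $h_Z$ is positive at no point of $S$, use $-h_Z$ instead. The contact set grows at each step, so we end at a lower facet.

Now start with $g=y-f(x)$ and $c=1$. We maintain that $g$ is affine, is nonnegative on $S$, and has $y$-coefficient $c>0$. Repeat the following steps.

1. Rotate the hyperplane $g=0$ onto a lower facet $F$.
2. Compute $\rho=\min\{g(p)/s_F(p):p\in S\setminus F\}$. This is positive, since $F$ contains all zeros of $g$ in $S$.
3. If $\rho\ge c$, output $F$ with weight $c$ and stop. Otherwise output $F$ with weight $\rho$, and replace $g$ by $g-\rho s_F$ and $c$ by $c-\rho$.

Each replacement retains the zeros of $g$ in $S$ and creates a new one. There can be at most $d$ zeros, so at most $d+1-|Z^-|$ facets are output. Their weights sum to 1. At termination $g-cs_F\ge0$ on $S$, and therefore

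$$\sum_{F\text{ lower}}\lambda_Fs_F\ \le\ y-f(x)\quad\text{on }S.$$

The symmetric procedure outputs at most $d+1-|Z^+|$ upper facets, whose weighted sum is at most $f(x)+w-y$ on $S$. The total number of facets is at most $d+1$. Adding the two inequalities gives (1). This proves (i) and (ii).

For (iii), suppose that $p$ lies on no output facet. We check that deleting $p$ changes no step of the procedure.

First, $Z^-$ and $Z^+$ lie on output facets, so neither constraint of $p$ is tight at $(w,f)$. If a lexicographically smaller pair were feasible for $S\setminus\{p\}$, a short step toward it would be feasible for $S$. This is impossible, so $(w,f)$ is unchanged.

Next, every point hit during a rotation lies on the resulting facet. Thus $p$ is never hit, and deleting it changes neither the direction nor the extent of any rotation.

Finally, if $\rho<c$, every point attaining the minimum lies on the next facet, so deleting $p$ does not change $\rho$. If $\rho\ge c$, deleting $p$ preserves this inequality. □

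### 6.2. Proof of Lemma 3

For an independent tuple $\tau$, the *spread* of an index set $I$ is the difference between its largest and smallest residuals with respect to the hyperplane through $\tau$. The set lies in a parallel hyperstrip of width $W$ exactly when its spread is at most $W$.

Call a pair $(\tau,I)$ *forbidden* if it fails the conclusion of the lemma. We must make the spread exceed $W$ for each of the finitely many forbidden pairs. Independence of $\tau$, together with spread greater than $W$, is an open condition. Once achieved, it is preserved by making all later moves small enough.

At stage 0, perturb the heights so that they are distinct, and so that no affine function interpolates them on a set of members with affinely dependent projections. This requires avoiding only finitely many linear equations. Make the change small enough that every spread exceeding $W$ in $B$ still does so. This settles all pairs in which $\tau$ is independent in $B$.

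At stage $i=1,2,\dots,|B|$, move the projection $x_i$ to a nearby *generic* position. This means that its coordinates are algebraically independent over the field generated by all coordinates used so far. Such positions are dense. Since the heights are distinct, the final set is in general position.

Consider a forbidden pair $(\tau,I)$ for which $\tau$ first becomes independent at stage $i\ge1$. Then $i\in\tau$. The projections of $\tau\setminus\{i\}$ span a hyperplane $H$ of $R^{d-1}$, and $H$ contains the old position of $x_i$. Let $g$ be a nonzero affine function vanishing on $H$, and let $f_0$ be any affine function interpolating $\tau\setminus\{i\}$.

Let $U$ consist of the indices in $\tau$ greater than $i$. Before the move, the projections of $U\cup\{i\}$ are dependent, since otherwise adding the generic members of $\tau$ would leave the tuple independent. Thus $U$ is nonempty, and stage 0 ensures that $f_0(x_i)\ne y_i$. After $x_i$ moves to $x_i'$, the fit through $\tau$ is

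$$f_0+\kappa g,\qquad\kappa=\frac{y_i-f_0(x_i')}{g(x_i')},$$

and $|\kappa|\to\infty$ as $x_i'\to x_i$.

Put $J=I\setminus\tau$. As the pair is forbidden, $|J|\ge2$. If $g$ is not constant on $J$, a sufficiently small move makes the spread exceed $W$.

Suppose instead that $g$ is constant on $J$. Then $J$ has no index $a<i$. Indeed, such an $x_a$ is generic with respect to $H$ and the other members of $J$, so it cannot share a value of $g$ with one of them.

Let $V$ be the direction space of the affine hull of the projections of $U$. For $a,b\in J$, we claim that $x_a-x_b\in V$. Otherwise $V$ and $x_a-x_b$ would span a space of dimension $|U|$. The $d-1-|U|$ generic members of $\tau\setminus\{i\}$ would extend this space to all of $R^{d-1}$. But all these directions are parallel to $H$, a contradiction.

It follows that $J$ lies on a vertical hyperplane in $B$. It also follows that differences of residuals within $J$ are the same for all hyperplanes through $U$. Extend $U$ to a tuple $\tau'$ that is independent in $B$. Since $(\tau,I)$ is forbidden, the spread of $J$ for $\tau'$ exceeds $W$ in $B$, and hence also after stage 0. That spread equals the spread of $J$ for $\tau$ after stage $i$. Thus the pair is settled in this case too. □

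## 7. Discussion

For data in general position, we have determined the worst-case width ratio of elemental LMS fits in every dimension. We have determined their worst-case quantile error for $d\le3$ and in the limit $d\to\infty$. Random elemental fits approach these bounds after a number of trials independent of $n$. In dimension three and higher, however, even exhaustive search over elemental slopes cannot match the arbitrarily small quantile error of [10]. The following questions remain open.

1. What is $\epsilon_d$ for $d\ge4$? We have shown only that $\ell/(2\ell+1)\le\epsilon_d\le1/2$, where $\ell=\lfloor(d-1)/2\rfloor$.

2. Can the fraction $1-\frac1{2\alpha}$ be improved, uniformly in $d$, when $\alpha$ is not an integer?

3. The upper and lower bounds on the number of trials differ by a factor $d^{O(d)}$. What is the correct dependence on the dimension?
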